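# SIEVE: Minimax-optimal tail-latency violations for resource management with Matérn kernels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Service-level agreements; Constrained contextual bandits; Matérn kernels; Primal–dual methods; Minimax lower bounds

## Abstract

The POBO algorithm of Guo et al. allocates resources under an average latency constraint and a per-request tail latency constraint. It has $O(\gamma_T\sqrt T)$ regret and tail violation, where $\gamma_T$ is the information gain, and $O(1)$ average violation. We improve this theorem for Matérn kernels, assuming i.i.d. requests, bounded noise and a known Slater margin. Our main result determines, up to logarithmic factors, the minimax number of requests that miss their tail target by more than $\varepsilon$, as a function of $\varepsilon$, the horizon $T$ and the permitted regret. For large $T$, one algorithm attains this number for all $\varepsilon$ at once, with no average violation, and it can do so at the minimax regret rate. For fixed $\varepsilon$ the number is polylogarithmic in $T$. The cumulative tail violation is also optimal up to logarithms, and it is polynomially smaller than $\sqrt{\gamma_TT}$ when requests carry continuous features. The lower bounds hold for all sufficiently small tolerances and Slater margins.

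## 1. Introduction

### 1.1. Motivation

A resource manager must configure each incoming request before it knows how utility and latency depend on the configuration. Guo et al. [1] model this task as a contextual kernel bandit with two constraints. One concerns latency averaged over all requests, and the other concerns the tail latency of each priority request. Their Theorem 1 gives $O(\gamma_T\sqrt T)$ regret, $O(1)$ average violation and $O(\gamma_T\sqrt T)$ cumulative tail violation.

Three issues remain. First, a Matérn kernel of smoothness $\nu$ in dimension $D$ has $\gamma_T\asymp T^{D/(2\nu+D)}$ (see [9]), so two of these bounds are trivial when $2\nu\le D$. Second, the roughest of the three unknown functions determines both bounds. Third, an operator needs to know how many requests miss their target, and by how much. The cumulative bound allows $\gamma_T\sqrt T/\varepsilon$ requests to miss it by $\varepsilon$.

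### 1.2. Related work

**Constrained bandits.** Average constraints in kernel bandits are treated in [2,5], and cumulative violation in [3,4]. As in [1], the regret bounds are of order $\gamma_T\sqrt T$. Reductions to regression [6,7] handle general function classes with finitely many actions. Ignoring errors below a tolerance appears in lenient regret for unconstrained kernel bandits [11] and in safe linear bandits [12]. We know of no earlier characterization of this count for constrained contextual kernel bandits.

**Minimax rates without constraints.** The rate $\sqrt{\gamma_TT}$ is attainable up to logarithms [8], and it is essentially optimal without contexts [9]. Hu and Simchi-Levi [10] found a smaller, two-part minimax exponent for unconstrained reinforcement learning with Sobolev kernels. Averaging over states there acts as extra smoothness. Our regret exponent has the same two parts, and we do not claim it as new. Our contribution concerns the tail constraint.

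**Techniques.** Adaptive piecewise polynomial approximation goes back to [13], and local models are used for bandits in [14,15]. Layered elimination is due to Auer [16], and Takemura et al. [17] showed that it tolerates unknown misspecification. The tightened virtual queue follows [18,1]. Our penalty update is a discrete counterpart of the exponential potential of Sinha and Vaze [19], also used in [7]. Lower bounds from hidden bumps follow [20].

### 1.3. Main contribution

Let requests have $p\ge0$ continuous features, let configurations have dimension $d\ge1$, and put $D=p+d$. Let $\nu_0$ be the Matérn smoothness of utility and average latency, and let $\nu$ be that of tail latency. Define

$$\alpha(\mu)=\frac12+\frac12\max\Big\{\frac{d}{2\mu+d},\ \frac{D}{2\mu+p+D}\Big\}.$$

For a tolerance $\varepsilon\in(0,1]$ and a regret budget $R$, put $U_h=h^{-D}\varepsilon^{-2}$, $V_h=\sqrt T\,h^{\nu-d/2}\varepsilon^{-2}$ and

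$$\Phi(\varepsilon,R)=\min\Big\{T,\ \max_{\varepsilon^{1/\nu}\le h\le1}\min\{U_h,\ V_h,\ V_h^2/R\}\Big\}.\tag{1}$$

The following results hold under Assumptions 1–3 for all large $T$.

- **Algorithm Design:** SIEVE learns the tail constraint with one multiresolution filter per tolerance. Some filters forbid configurations, while the others only charge a penalty.
- **Theoretical Analysis:** For $R=T^\rho$ with $\alpha(\nu_0)\le\rho<1$, SIEVE has regret $\tilde O(R)$ and no average violation. For every $\varepsilon$, only $\tilde O(\Phi(\varepsilon,R))$ requests miss the tail target by more than $\varepsilon$. The cumulative tail violation is $\tilde O(T^{\alpha(\nu)})$.
- **Lower Bounds:** For small tolerances and Slater margins, this count is optimal up to logarithms among algorithms with regret at most $R$. The exponents $\alpha(\nu_0)$ and $\alpha(\nu)$ are optimal as well.
- **Scope:** Theorem 1 of [1] covers arbitrary kernels, whereas our results concern Matérn kernels of known smoothness. We do not optimize logarithmic factors.

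Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes.

## 2. Resource management under two latency constraints

A request $c\in\mathcal C=[m]\times[0,1]^p$ consists of a type and a feature vector. The case $p=0$ is the setting with one kernel model per type that is implemented in [1]. Configurations lie in $\mathcal X=[0,1]^d$, and $\mathcal C_{\rm pr}\subseteq\mathcal C$ is a known Borel set of priority requests.

Requests $c_1,\dots,c_T$ are i.i.d. from an arbitrary unknown law. After seeing $c_t$, the manager chooses $x_t$ and observes

$$r_t=f(c_t,x_t)+\xi^f_t,\qquad v_t=g(c_t,x_t)+\xi^g_t,\qquad w_t=G(c_t,x_t)+\xi^G_t.$$

The last observation is available only if $c_t\in\mathcal C_{\rm pr}$. Here $f$ is utility, and $g$ and $G$ are average and tail latency minus their targets. We write $f_t=f(c_t,x_t)$, and likewise $g_t$ and $G_t$.

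A configuration $x$ is *safe* for $c$ if $c\notin\mathcal C_{\rm pr}$ or $G(c,x)\le0$. A randomized policy $\pi(\cdot\mid c)$ is *feasible* if it uses only safe configurations and $\mathbb E\,g(c,x)\le0$. Let $\mathrm{OPT}$ be the supremum of $\mathbb E f(c,x)$ over feasible policies.

### 2.1. Local regression

Put $h_j=2^{-j}$. A *cell* of depth $j$ is a type together with a dyadic cube of side $h_j$ in $[0,1]^p$. A *block* is the product of a cell and a dyadic cube of the same side in $\mathcal X$.

To estimate a function of smoothness $\mu$ on a block $b$, we rescale $b$ to the unit cube. Let $\phi_b(z)$ be the vector of monomials of degree less than $\mu+D/2$, multiplied by a constant so that $\|\phi_b\|\le1$.

A *table of accuracy $a$* on $b$ holds samples $(z_i,o_i)$ and defines

$$\Sigma=I+\sum_i\phi_b(z_i)\phi_b(z_i)^\top,\qquad \hat u(z)=\phi_b(z)^\top\Sigma^{-1}\sum_i\phi_b(z_i)o_i.$$

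The table *covers* $z\in b$ if $\|\phi_b(z)\|_{\Sigma^{-1}}\le a$. It accepts a new sample only at a point that it does not cover.

The constant $C_0\ge1$ and the confidence radius $\beta=O(\sqrt{\ln T})$ are specified in Appendix A. All decisions come from a finite grid $\mathcal X_T$. We choose it so that each $x$ has a grid point at which $f$, $g$ and $G$ change by at most $1/T$, for every $c$. Such a grid can be fixed in advance, because functions of bounded Matérn norm are uniformly equicontinuous.

## 3. Algorithm design

### 3.1. Framework overview

An optimistic method keeps every safe configuration available, which requires accuracy at every request. SIEVE may reject safe configurations, but only on a controlled number of requests. This lets it leave regions with little traffic at a coarse resolution.

Let $\mathcal T$ be the set of powers of two in $[T^{-1/2}/2,1]$. Let $\Phi_0(\varepsilon)$ be (1) with the entry $V_h^2/R$ removed. Each $\varepsilon\in\mathcal T$ has a filter with budget

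$$R_\varepsilon=\max\{R,\Phi_0(\varepsilon)\}\le T.$$

The filter is *hard* if $\Phi_0(\varepsilon)\le R$, and *soft* otherwise.

### 3.2. Tail-latency filters

Fix $\varepsilon\in\mathcal T$. Put $a=\varepsilon/(8\beta)$ and $\varrho_j=C_0h_j^{2\nu}/a^2$, and let $J$ be the least depth with $\varrho_J<1$.

**Learning:** Every block of depth at most $J$ has a table of accuracy $a$ for $G$. Each priority sample is offered to all tables whose blocks contain it. For a point $z$, let $j^{\rm cov}(z)$ be the *largest* depth whose table covers $z$, or $-1$ if there is none. Let $\hat G(z)$ be the estimate of that table.

**Query:** Each cell has a counter, shared by all filters. A query with request $c$ first increments the counters of all cells containing $c$. Define the quotas

$$q_j=R_\varepsilon\,\varepsilon^2h_j^{-2\nu}\quad(j<J),\qquad q_J=\infty.$$

Let $j^{\rm req}$ be the least $j$ such that the depth-$j$ cell containing $c$ has counter at most $q_j$. The filter *rejects* $x\in\mathcal X_T$ if

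$$j^{\rm cov}(c,x)\ge j^{\rm req}\quad\text{and}\quad\hat G(c,x)>\varepsilon/2.$$

Thus traffic determines the resolution needed to reject a configuration. Finer data are used whenever they exist.

### 3.3. Online resource management algorithm

Utility and average latency have their own tables. Put $\bar q_j=\sqrt T\,h_j^{-\nu_0-d/2}$ and $\bar s=\lceil\log_2T\rceil$. Consider the blocks down to the first depth with $\bar q_j\ge T$. For each level $s\le\bar s$, each such block has tables of accuracy $2^{-s}$ for $f$ and $g$, with common sample points.

**SIEVE Framework**

**Initialization:** Set $Q_1=0$, $\omega_1=1$ and

$$\Lambda=\frac{4B}{\delta},\quad W=3\Lambda,\quad E=R\ln^{C_1}T,\quad \tau=\frac{3\Lambda E}{T},\quad\Psi=9\Lambda^2E.$$

Here $B$ and $\delta$ come from Assumptions 1–3, and $C_1$ is a sufficiently large constant.

For $t=1,\dots,T$:

- **Filtering:** If $c_t\notin\mathcal C_{\rm pr}$, set $\mathcal A_t=\mathcal X_T$ and $\Pi_t=0$. Otherwise query the filters with $c_t$, and let $\mathcal A_t$ be the set of grid points that no hard filter rejects. While this set is empty, repeat the query. If it is still empty when every filter requires its maximal depth, take $\mathcal A_t=\mathcal X_T$. Using the last query, define
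$$\Pi_t(x)=\frac1{|\mathcal T|}\sum_{\varepsilon\text{ soft}}\frac{R}{R_\varepsilon}\,\mathbb I\{\text{filter }\varepsilon\text{ rejects }x\}\in[0,1].$$

- **Decision:** Put $\lambda_t=\min\{Q_t/E,2\Lambda\}$. Let $j_t$ be the least depth $j$ at which the cell $S_t$ containing $c_t$ has received at most $\bar q_j$ of $c_1,\dots,c_t$. Use the tables of depth $j_t$ and start with $\mathcal A^1=\mathcal A_t$. For $s=1,\dots,\bar s$:
  - If some $x\in\mathcal A^s$ has $(c_t,x)$ uncovered at level $s$, play it, store $(r_t,v_t)$ at that level, and stop.
  - Otherwise compute $\hat{\mathcal L}=\omega_t\hat f-\lambda_t\hat g-\Pi_t$ at level $s$. Let $\mathcal A^{s+1}$ consist of the points of $\mathcal A^s$ whose value is within $2W\beta2^{-s}$ of $\max_{\mathcal A^s}\hat{\mathcal L}$.

  If all levels are passed, play any point of $\mathcal A^{\bar s+1}$.

- **Feedback:** For a priority request, offer $w_t$ to the filters.

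- **Dual update:** Set $Q_{t+1}=(Q_t+v_t+\tau)^+$.

- **Penalty update:** Periods are grouped into phases $0,1,\dots$, and $\omega_t=2^{-i}$ in phase $i$. A phase ends as soon as its sum of $\Pi_t(x_t)$ reaches $2\Psi$.

## 4. Theoretical analysis

**Regret and constraint violation:** We use the three metrics of [1]:

$$\mathcal R(T)=T\,\mathrm{OPT}-\mathbb E\sum_tf_t,\qquad\mathcal V_{ave}(T)=\mathbb E\sum_tg_t,\qquad\mathcal V_{tail}(T)=\mathbb E\sum_{t:\,c_t\in\mathcal C_{\rm pr}}G_t^+.$$

We also count exceedances:

$$\mathcal N_\varepsilon=\#\{t\le T:\ c_t\in\mathcal C_{\rm pr},\ G_t>\varepsilon\}.$$

Since $\mathcal V_{tail}(T)=\mathbb E\int_0^\infty\mathcal N_\varepsilon\,d\varepsilon$, these counts refine the third metric.

**Assumption 1.** For each type, $f$ and $g$ have norm at most $B$ in the RKHS of a Matérn-$\nu_0$ kernel on $[0,1]^D$. Likewise, $G$ has norm at most $B$ for a Matérn-$\nu$ kernel. Here $\nu_0,\nu>0$, $B\ge1$, and both kernels equal one on the diagonal.

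**Assumption 2.** Each noise variable is bounded by $B$ in absolute value. It has mean zero given the past, $c_t$ and $x_t$.

**Assumption 3.** For some $\delta\in(0,1]$, every request $c$ has a safe configuration $x$ with $g(c,x)\le-\delta$.

Assumption 3 follows from Slater's condition in the form used in [1, Appendix C.2], where the Slater distribution puts no mass on unsafe configurations. The algorithm knows $T$, $B$, $\delta$ and the kernels, but it knows no safe configuration.

Constants may depend on $m,p,d,B,\delta,\rho$ and the kernels, and $\tilde O$ also hides powers of $\ln T$. Neither depends on $\varepsilon$ or on the law of the requests.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $R=T^\rho$ with $\alpha(\nu_0)\le\rho<1$. For all sufficiently large $T$, SIEVE satisfies*

$$\mathcal R(T)=\tilde O(R),\qquad\mathcal V_{ave}(T)\le0,\qquad\mathcal V_{tail}(T)=\tilde O(T^{\alpha(\nu)}),$$

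$$\mathbb E\,\mathcal N_\varepsilon=\tilde O(\Phi(\varepsilon,R))\quad\text{for all }\varepsilon\in(0,1].$$

*With probability at least $1-1/T$, all these bounds hold simultaneously without the expectations.*

**Remark 1.** Take $\nu_0=\nu$ and $\rho=\alpha(\nu)$. For $p=0$, $T^{\alpha(\nu)}$ has the order of $\sqrt{\gamma_TT}$. For $p\ge1$ it is polynomially smaller. For example, if $\nu=5/2$, $d=2$ and $p=8$, then

$$\gamma_T\sqrt T\asymp T^{7/6},\qquad\sqrt{\gamma_TT}\asymp T^{5/6},\qquad T^{\alpha(\nu)}=T^{33/46}.$$

When the smoothness parameters differ, the regret exponent does not depend on $\nu$ and the tail exponent does not depend on $\nu_0$.

**Remark 2.** Each entry of (1) is a strategy at resolution $h$. Searching every block costs $U_h$ exceedances. Skipping cells with little traffic, at a loss of $R$ in utility, costs $V_h^2/R$. Skipping more cells and recovering the lost utility by occasionally overriding the filter costs $V_h$. The last strategy uses the fact that regret is signed, as in [1].

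We always have $\Phi\le\varepsilon^{-2-D/\nu}$, so a fixed tolerance is exceeded only polylogarithmically often.

We will use one elementary identity twice:

$$\max_{T^{-1/(2\mu+d)}\le h\le1}\min\{h^{-D},\ \sqrt T\,h^{\mu-d/2}\}=T^{2\alpha(\mu)-1}.\tag{2}$$

The two entries cross at $h=T^{-1/(2\mu+p+D)}$. Above this point the minimum is the first entry, which decreases. Below it the minimum is the second entry, which is monotone. The maximum is therefore attained at the crossing or at the left endpoint, and (2) follows.

We work on an event $\mathcal E$ of probability at least $1-1/T$, defined in Appendix A. The appendices prove Lemmas 3, 4, 2 and 1 in that order, and each uses only its predecessors and Appendix A. Off $\mathcal E$, every metric is at most $2BT$, so the bounds in expectation follow from those on $\mathcal E$.

### 4.1. Regret bound

Fix a feasible policy $\pi^*$ with value $f^\star\ge\mathrm{OPT}-1/T$.

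**Lemma 1.** *On $\mathcal E$, every interval $I$ contained in phase $i$ satisfies*

$$2^{-i}\sum_{t\in I}(f^\star-f_t)+\sum_{t\in I}\Pi_t(x_t)\le\Psi.$$

A completed phase $i$ has penalty at least $2\Psi$, so its regret against $f^\star$ is at most $-2^i\Psi$. The last phase $k$ has regret at most $2^k\Psi$. Hence

$$T\,\mathrm{OPT}-\sum_tf_t\le1+2^k\Psi-\sum_{i<k}2^i\Psi=1+\Psi=\tilde O(R).$$

No phase has regret below $-2BT$, and $\Psi\ge2B$. A completed phase therefore has $2^i\le T$. Each phase has penalty at most $2\Psi+1$, so

$$\sum_t\Pi_t(x_t)\le(2+\log_2T)(2\Psi+1)=\tilde O(R).\tag{3}$$

### 4.2. Average latency violation bound

**Lemma 2.** *On $\mathcal E$, we have $Q_t\le2\Lambda E$ for all $t\le T+1$.*

The dual update gives $\sum_t(v_t+\tau)\le Q_{T+1}$. On $\mathcal E$ we also have $|\sum_t\xi_t^g|\le E/7$. Thus

$$\sum_tg_t\le2\Lambda E-\tau T+E/7\le-E.$$

It follows that $\mathcal V_{ave}(T)\le-(1-1/T)E+B\le0$.

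### 4.3. Tail latency violation bound

A query is a *miss* for a filter if that filter rejects some grid point with $G(c,x)\le1/T$.

**Lemma 3.** *On $\mathcal E$, the following hold for every $\varepsilon\in\mathcal T$.*

*(i) Filter $\varepsilon$ has $\tilde O(R_\varepsilon)$ misses.*

*(ii) The set $\mathcal A_t$ contains no point rejected by a hard filter at the last query of period $t$.*

*(iii) The number of priority periods in which $G_t>\varepsilon$ and filter $\varepsilon$ does not reject $x_t$ is*

$$\tilde O\Big(\max_{\varepsilon^{1/\nu}\le h\le1}\min\{U_h,\ V_h^2/R_\varepsilon\}\Big).$$

Suppose that filter $\varepsilon$ is hard. Then $\min\{U_h,V_h\}\le R<T$ for every $h$ in the range. Either $V_h\le R$, which gives $V_h^2/R\le V_h$, or $U_h\le R<V_h$. In both cases

$$\min\{U_h,V_h^2/R\}=\min\{U_h,V_h,V_h^2/R\}<T.$$

Parts (ii) and (iii) now give $\mathcal N_\varepsilon=\tilde O(\Phi(\varepsilon,R))$.

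Suppose that the filter is soft. Some $h$ has $\min\{U_h,V_h\}\ge\Phi_0(\varepsilon)>R$, and then $V_h^2/R\ge V_h$. Hence $\Phi(\varepsilon,R)=\Phi_0(\varepsilon)=R_\varepsilon$. If this equals $T$, there is nothing to prove. Otherwise $\min\{U_h,V_h\}\le R_\varepsilon$ for every $h$, so the bound in (iii) is $\tilde O(R_\varepsilon)$. By (3), the number of periods in which the filter rejects $x_t$ is at most

$$|\mathcal T|\frac{R_\varepsilon}{R}\sum_t\Pi_t(x_t)=\tilde O(R_\varepsilon).$$

So $\mathcal N_\varepsilon=\tilde O(\Phi(\varepsilon,R))$ again.

For a general $\varepsilon\in[T^{-1/2},1]$, round down to a power of two. This increases $\Phi$ by at most a constant factor. For $\varepsilon<T^{-1/2}$, taking $h=1$ shows that $\Phi=T$. This proves the bound on all counts.

Finally, we claim that $\varepsilon\Phi(\varepsilon,R)\le T^{\alpha(\nu)}$. For $\varepsilon\le T^{-\nu/(2\nu+d)}$ this follows from $\Phi\le T$. For larger $\varepsilon$, (2) gives $\varepsilon^2\Phi\le T^{2\alpha(\nu)-1}$, and we use $\varepsilon\Phi\le\sqrt{T\varepsilon^2\Phi}$. Since $|G|\le B$,

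$$\int_0^\infty\mathcal N_\varepsilon\,d\varepsilon\le1+\int_{1/T}^1\tilde O(T^{\alpha(\nu)})\frac{d\varepsilon}{\varepsilon}+B\mathcal N_1=\tilde O(T^{\alpha(\nu)}).$$

This proves Theorem 1, given the lemmas.

### 4.4. A key property

The following inequality connects the filters and the decision rule to Lemmas 1 and 2.

**Lemma 4.** *On $\mathcal E$ there are numbers $e_t\ge0$ with $\sum_te_t\le E$ such that, for every $t$ and every $x$ that is safe for $c_t$,*

$$\omega_tf(c_t,x)-\lambda_tg(c_t,x)\le\omega_tf_t-\lambda_tg_t-\Pi_t(x_t)+e_t.\tag{4}$$

Substituting the configuration of Assumption 3 bounds the queue. Averaging over $\pi^*$ bounds regret and penalty together. The penalty is known exactly at decision time, so the error in estimating $G$ enters (4) only through the number of misses.

## 5. Lower bounds

**Theorem 2.** *There are constants $\kappa,\varepsilon_0,\delta_0>0$ with the following property. For $\delta\le\delta_0$ and all large $T$, consider any algorithm on the instances satisfying Assumptions 1–3.*

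*(a) Some instance has $\mathcal R(T)\ge\kappa T^{\alpha(\nu_0)}$.*

*(b) Suppose that $\mathcal R(T)\le R$ on every instance, where $0<R\le\kappa T$. Then, for every $\varepsilon\in(0,\varepsilon_0]$, some instance has $\mathbb E\,\mathcal N_\varepsilon\ge\kappa\,\Phi(\varepsilon,R)$. Moreover, some instance has $\mathcal V_{tail}(T)\ge\kappa T^{\alpha(\nu)}$.*

The instances have i.i.d. noise, and $x=0$ is safe with $g=-\delta$ for every request. They therefore also meet the noise and Slater conditions of [1]. Multiplying $R$ by a polylogarithmic factor changes $\Phi$ by at most that factor, so Theorems 1 and 2 match.

### 5.1. Hard instances

Fix a dyadic $h\le1/2$ and positive integers $k,L$ with $M=kL\le h^{-p}$. Requests are uniform on the centers of $M$ cells of side $h$ and type 1, divided into $k$ groups of size $L$. All requests have priority.

Write $x^{(1)}$ for the first coordinate of $x$. There are $K=h^{-d}/2$ dyadic cubes of side $h$ in $\{x^{(1)}\ge1/2\}$. A *site* is one of the $M$ requests paired with one of these cubes. In each group, choose one of its $LK$ sites uniformly and independently, and call it a *needle*.

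Let $\psi$ be smooth and supported in $(-1/2,1/2)^D$, with $0\le\psi\le\psi(0)=1$. Define $\chi(z)=\sum_b\psi((z-z_b)/h)$, where $z_b$ ranges over the centers of the needle blocks, and put $\chi=0$ on the other types.

The supports are disjoint, so $\|\chi\|_{H^n}^2=O(kh^{D-2n})$ for each integer $n\ge0$. Interpolation extends this to real $n$. By the norm equivalence stated in Appendix A, the Matérn-$\mu$ norm of $\chi$ is

$$O(\sqrt k\,h^{-\mu}).\tag{5}$$

All noises are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. We take $g\equiv-\delta$, which has norm at most $B$ if $\delta_0$ is small. Let $Y$ count the plays in needles and $Z$ the plays in all other sites.

**Lemma 5.** *There is an absolute constant $\kappa_0\in(0,1/4)$ with the following property. Suppose that the needles affect the feedback only through a term $\pm2\varepsilon\chi$ in one of $f,G$. Suppose also that $K\ge100$, $\varepsilon\le\kappa_0$ and $M\le T\varepsilon^2$. Then, with expectations including the choice of needles,*

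$$\mathbb EZ\le\kappa_0MK/\varepsilon^2\quad\Longrightarrow\quad\mathbb EY\le T/(2L).$$

### 5.2. Regret

Take $L=1$, $f=2\varepsilon\chi$, $G=0$ and $\varepsilon^2=\kappa_0MK/T$. Use one of the two choices

$$M=1,\ \ h\asymp T^{-1/(2\nu_0+d)}\qquad\text{or}\qquad M=h^{-p},\ \ h\asymp T^{-1/(2\nu_0+p+D)}.$$

By (5), the norm of $f$ is $O(Mh^{-\nu_0-d/2}/\sqrt T)$. This is at most $B$ if the constant in $h$ is large enough.

For large $T$ the hypotheses of Lemma 5 hold, and $Z\le T=\kappa_0MK/\varepsilon^2$. Since $\mathrm{OPT}=2\varepsilon$, the mean regret is at least

$$2\varepsilon(T-\mathbb EY)\ge\varepsilon T=\sqrt{\kappa_0MKT}.$$

The better of the two choices proves (a).

### 5.3. Exceedances

Choose smooth functions $u_1,u_2:[0,1]\to[0,1]$ such that $u_1(0)=0$, $u_1=1$ on $[1/4,1]$, $u_2=0$ on $[0,1/4]$, and $u_2=1$ on $[1/2,1]$. Set

$$f=f_0\,u_2(x^{(1)}),\qquad G=2\varepsilon\big(u_1(x^{(1)})-\chi\big).$$

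By (5), Assumption 1 holds if $f_0$ and $\varepsilon_0$ are small constants and $k\le\kappa_1h^{2\nu}/\varepsilon^2$, for a small constant $\kappa_1\le1$. Suppose also that

$$K\ge100,\qquad MK/\varepsilon^2\le T/L,\qquad L\le f_0T/(5R).\tag{6}$$

Playing the center of a needle whenever the request has one, and $x=0$ otherwise, is feasible. Hence $\mathrm{OPT}\ge f_0/L$. Outside the needles, every play with positive utility has $G=2\varepsilon$. Therefore $Z\le\mathcal N_\varepsilon$ and $\sum_tf_t\le f_0(Y+\mathcal N_\varepsilon)$.

If $\mathbb E\mathcal N_\varepsilon\le\kappa_0MK/\varepsilon^2$, then Lemma 5 and (6) make the mean regret at least

$$f_0\Big(\frac TL-\frac T{2L}-\frac{\kappa_0T}{L}\Big)\ge\frac{f_0T}{4L}>R.$$

This contradicts the hypothesis of (b). So some instance has $\mathbb E\mathcal N_\varepsilon>\kappa_0MK/\varepsilon^2$.

It remains to choose the parameters. First let $T^{-\nu/(2\nu+d)}\le\varepsilon\le\varepsilon_0$, and take the maximizer $h$ in (1). If $\varepsilon_0$ is small, we can change $h$ by a bounded factor so that it is dyadic, $K\ge100$ and $\kappa_1h^{2\nu}\ge\varepsilon^2$. Put $\Theta=K/\varepsilon^2$, so that $\Theta\le\varepsilon^{-2-d/\nu}\le T$. Define

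$$k=\Big\lfloor\min\Big\{\frac{\kappa_1h^{2\nu}}{\varepsilon^2},\ h^{-p},\ \frac T\Theta\Big\}\Big\rfloor,\qquad L=\Big\lfloor\min\Big\{\frac{h^{-p}}k,\ \sqrt{\frac T{k\Theta}},\ \frac{f_0T}{5R}\Big\}\Big\rfloor.$$

For $\kappa\le f_0/5$, both are positive integers, $M\le h^{-p}$, and (6) holds.

If the first entry attains the minimum defining $k$, then $kT\Theta\asymp V_h^2$, and so $M\Theta\gtrsim\min\{U_h,V_h,V_h^2/R\}$. Otherwise $M\Theta\ge k\Theta\gtrsim\min\{U_h,T\}$. In both cases $M\Theta\gtrsim\Phi(\varepsilon,R)$, as required.

At $\varepsilon=T^{-\nu/(2\nu+d)}$ we have $\Phi=T$. Smaller tolerances are therefore covered by the monotonicity of $\mathcal N_\varepsilon$.

Finally, take $\varepsilon=T^{\alpha(\nu)-1}$. The maximizer in (2) identified there, with $\mu=\nu$, satisfies $h\ge\varepsilon^{1/\nu}$ and $\min\{U_h,V_h\}=T$. Thus $\Phi=T$, and $\mathcal V_{tail}(T)\ge\varepsilon\,\mathbb E\mathcal N_\varepsilon\gtrsim T^{\alpha(\nu)}$. This proves (b). ∎

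## 6. Conclusion

For Matérn kernels under Assumptions 1–3, we have determined up to logarithms how often the tail target must be missed by each small amount, given a regret budget. SIEVE attains all these counts together while meeting the average constraint for large $T$. Unknown smoothness, sharp logarithmic factors and the corresponding counts for other kernels are left open.

## Appendix A. Estimation errors

We use two standard facts, with $\sigma=\mu+D/2$.

- The RKHS of the Matérn-$\mu$ kernel on $[0,1]^D$ is the Sobolev space $H^\sigma$, with an equivalent norm. This follows from [21, Chapter 10] and the Sobolev extension theorem.
- Every $u\in H^\sigma([0,1]^D)$ is within $C|u|_{H^\sigma}$, in supremum norm, of a polynomial of degree less than $\sigma$. Here $|\cdot|_{H^\sigma}$ is the top-order seminorm, of Slobodeckij type for noninteger $\sigma$. This is the Bramble–Hilbert lemma [22] combined with Sobolev embedding.

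**Lemma 6.** *There is a constant $C_0$ such that the following holds for each $u\in\{f,g,G\}$, of smoothness $\mu$. Every block $b$ has a vector $\theta_b$ with $\|\theta_b\|\le C_0$, and the errors $\zeta_b^u=\sup_b|u-\theta_b^\top\phi_b|$ satisfy*

$$\sum_{b\text{ of depth }j}(\zeta_b^u)^2\le C_0h_j^{2\mu}.$$

**Proof.** Rescaling the second fact gives $\zeta_b^u\le Ch_j^{\mu}|u|_{H^\sigma(b)}$. The squared seminorms over disjoint blocks sum to at most the squared seminorm over the whole cube, which is bounded for each type. The approximating polynomial is bounded on $b$ by a constant. Equivalence of norms in finite dimension then bounds its coefficients. ∎

**Lemma 7.** *There are $\Gamma=O(\ln T)$ and $\beta=O(\sqrt{\ln T})$, with $\beta\ge B$, such that a table of accuracy $a$ holds at most $\Gamma/a^2$ samples. With probability at least $1-1/(2T)$, every table satisfies, at all times and at every point $z$ that it covers,*

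$$|\hat u(z)-u(z)|\le\beta(a+\zeta_b^u).\tag{7}$$

**Proof.** An accepted sample multiplies $\det\Sigma$ by $1+\|\phi_b\|_{\Sigma^{-1}}^2\ge1+a^2\ge e^{a^2/2}$. Also $\ln\det\Sigma=O(\ln T)$, because the dimension is constant. This gives the size bound.

We apply the self-normalized inequality [23, Theorem 1]. For predictable features and conditionally $B$-sub-Gaussian noise, it states that with probability at least $1-\eta$, at all times,

$$\Big\|\sum_i\phi_b(z_i)\xi_i\Big\|_{\Sigma^{-1}}\le B\sqrt{\ln\det\Sigma+2\ln(1/\eta)}.$$

Whether a sample is stored is decided before its noise is seen, so the features are predictable. There are polynomially many tables in $T$, so we take $\eta$ inverse polynomial in $T$.

Consider a covered point of a table with $n$ samples. Regularization contributes at most $C_0a$ to the error, and noise contributes $O(a\sqrt{\ln T})$. Approximation contributes at most

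$$\zeta_b^u+\zeta_b^u\sum_i|\phi_b(z)^\top\Sigma^{-1}\phi_b(z_i)|\le\zeta_b^u(1+a\sqrt n)\le\zeta_b^u(1+\sqrt\Gamma),$$

by Cauchy–Schwarz. This proves (7). ∎

**The event $\mathcal E$.** Let $f^*(c)$ and $g^*(c)$ be the means of $f$ and $g$ under $\pi^*(\cdot\mid c)$. Define

$$\Delta_t=\omega_t\big(f^\star-f^*(c_t)\big)+\lambda_t\big(g^*(c_t)-\mathbb Eg^*\big)+\lambda_t\xi_t^g.$$

The weights $\omega_t$ and $\lambda_t$ are fixed before $c_t$ arrives. So $\Delta_t$ is a martingale difference, and $|\Delta_t|\le7\Lambda B$.

For large $T$ we have $E\ge7B\sqrt{2T\ln(6T^3)}$. By Azuma's inequality and a union bound, with probability at least $1-1/(2T)$ all intervals $I$ satisfy

$$\Big|\sum_{t\in I}\xi_t^g\Big|\le E/7,\qquad\sum_{t\in I}\Delta_t\le\Lambda E.\tag{8}$$

Let $\mathcal E$ be the event that (7) and (8) hold. Since $\rho<1$, we may also assume $\tau\le\delta/2$. In particular, $|v_t+\tau|\le3B$.

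## Appendix B. Proof of Lemma 3

Fix $\varepsilon\in\mathcal T$, and call a block *rough* if $\zeta_b^G>a$. By Lemma 6 there are at most $\varrho_j$ rough blocks of depth $j$, and none of depth $J$. By (7), a table on a block that is not rough has error at most $\varepsilon/4$ wherever it covers. Note that $J=O(\ln T)$, that $h_J\gtrsim(\varepsilon/\beta)^{1/\nu}$, and that $1/T\le\varepsilon/4$ for large $T$.

**(i)** At a miss, some point has $G\le\varepsilon/4$ and $\hat G>\varepsilon/2$. Its deepest covering block is therefore rough, and has a depth $j$ with $j^{\rm req}\le j<J$.

The counter of this block's cell is at most the counter of its ancestor at depth $j^{\rm req}$. That counter is at most $q_{j^{\rm req}}\le q_j$. Each query in the cell increments its counter, so one rough block accounts for at most $q_j$ misses. The total is at most

$$\sum_{j<J}\varrho_jq_j=64\,C_0\beta^2JR_\varepsilon=\tilde O(R_\varepsilon).$$

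**(ii)** By Assumption 3, every priority request has a grid point with $G\le1/T$. A query that leaves no grid point is therefore a miss for some hard filter. A filter cannot miss when $j^{\rm req}=J$, so the fallback $\mathcal A_t=\mathcal X_T$ is never used. This proves (ii).

Together with (i), it also shows that there are $\tilde O(R)$ repeated queries. The total number of queries is thus $T'=\tilde O(T)$.

**(iii)** Suppose that $z=(c_t,x_t)$ is not rejected and $G(z)>\varepsilon$. There are two cases.

*Case 1: $j^{\rm cov}(z)<j^{\rm req}$.* The sample is stored in the table of depth $j=j^{\rm req}$. If $j\ge1$, the parent cell has a counter above $q_{j-1}$. The number of depth-$j$ cells that occur in this way is therefore at most

$$\min\{mh_j^{-p},\ 2^pT'/q_{j-1}\}=\tilde O\Big(\min\Big\{h_j^{-p},\ \frac{Th_j^{2\nu}}{R_\varepsilon\varepsilon^2}\Big\}\Big).$$

The right side also bounds the $m$ cells of depth zero, since $R_\varepsilon\le T$. Each cell has $h_j^{-d}$ blocks, and each table holds $\tilde O(\varepsilon^{-2})$ samples. Depth $j$ thus contributes $\tilde O(\min\{U_{h_j},V_{h_j}^2/R_\varepsilon\})$ periods.

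*Case 2: $j^{\rm cov}(z)\ge j^{\rm req}$.* Then $\hat G(z)\le\varepsilon/2$. The block of depth $j=j^{\rm cov}(z)$ is therefore rough, and $j<J$. By the maximality of $j$, the child block containing $z$ does not cover it, so the child stores the sample. Depth $j$ thus contributes at most

$$2^D\min\{mh_j^{-D},\varrho_j\}\,\Gamma/a^2=\tilde O\big(\min\{U_{h_j},\ h_j^{2\nu}\varepsilon^{-4}\}\big)$$

periods. Moreover, $h_j^{2\nu}\varepsilon^{-4}\le V_{h_j}^2/R_\varepsilon$.

Sum over $j\le J$. Any $h_j<\varepsilon^{1/\nu}$ is within a polylogarithmic factor of $\varepsilon^{1/\nu}$, and can be replaced by that value. ∎

## Appendix C. Proof of Lemma 4

Put $\mathcal L_t(x)=\omega_tf(c_t,x)-\lambda_tg(c_t,x)-\Pi_t(x)$, and note that $\omega_t+\lambda_t\le W$. For a cell $S$ of a given depth, let $\zeta_S$ be the largest of $\zeta_b^f,\zeta_b^g$ over its blocks. Let $s_t\in\{1,\dots,\bar s+1\}$ be the level at which the decision rule stops.

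**One period.** Write $\zeta=\zeta_{S_t}$. If level $s$ is passed, (7) gives $|\hat{\mathcal L}-\mathcal L_t|\le W\beta(2^{-s}+\zeta)$ on $\mathcal A^s$. This has two consequences.

First,

$$\max_{\mathcal A^{s+1}}\mathcal L_t\ge\max_{\mathcal A^s}\mathcal L_t-2W\beta\zeta.$$

Indeed, if the true maximizer is removed, then the empirical maximizer, which is kept, exceeds it by more than $2W\beta2^{-s}$ in estimated value.

Second, every point of $\mathcal A^{s+1}$ has value within $W\beta(4\cdot2^{-s}+2\zeta)$ of $\max_{\mathcal A^s}\mathcal L_t$.

Combining these gives

$$\max_{\mathcal A_t}\mathcal L_t-\mathcal L_t(x_t)\le e_t^0:=W\beta\,(8\cdot2^{-s_t}+2\bar s\,\zeta_{S_t}).$$

This also holds for $s_t=1$, because the range of $\mathcal L_t$ is at most $2BW+1\le4W\beta$.

**Summation.** Let $M_j$ be the number of cells used at depth $j$. Then $M_0\le m$, and $M_j\le\min\{mh_j^{-p},2^pT/\bar q_{j-1}\}$ for $j\ge1$. Every depth in use has $h_j\ge\frac12T^{-1/(2\nu_0+d)}$. So (2) gives

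$$M_jh_j^{-d}=O\big(\min\{h_j^{-D},\sqrt T\,h_j^{\nu_0-d/2}\}\big)=O(T^{2\alpha(\nu_0)-1}).$$

A period that stops at level $s\le\bar s$ stores a sample. By Lemma 7,

$$\sum_{t:\,j_t=j}4^{-s_t}\le\bar s\,\Gamma M_jh_j^{-d}+1.$$

Cauchy–Schwarz then gives $\sum_{t:\,j_t=j}2^{-s_t}=\tilde O(T^{\alpha(\nu_0)})$.

Each cell is used at most $\bar q_j$ times at depth $j$. By Lemma 6 and Cauchy–Schwarz,

$$\sum_{t:\,j_t=j}\zeta_{S_t}\le\bar q_j\sqrt{2C_0M_j}\,h_j^{\nu_0}=\sqrt{2C_0TM_jh_j^{-d}}=O(T^{\alpha(\nu_0)}).$$

There are $O(\ln T)$ depths, so $\sum_te_t^0=\tilde O(T^{\alpha(\nu_0)})$.

**Comparison with a safe configuration.** Let $x$ be safe for $c_t$, and let $x'$ be its grid approximation. For a priority request, $G(c_t,x')\le1/T$, so any filter that rejects $x'$ has a miss. Referring to the last query of the period, define

$$e_t=e_t^0+\frac WT+(2BW+1)\,\mathbb I\{\text{a hard filter misses}\}+\sum_{\varepsilon\text{ soft}}\frac R{R_\varepsilon}\,\mathbb I\{\text{filter }\varepsilon\text{ misses}\}.$$

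The indicators are zero for other requests.

If a hard filter misses, (4) holds by boundedness. Otherwise $x'\in\mathcal A_t$, and $\Pi_t(x')$ is at most the last sum. Then (4) follows from $\mathcal L_t(x')\le\mathcal L_t(x_t)+e_t^0$.

Lemma 3(i) gives $\sum_te_t=\tilde O(T^{\alpha(\nu_0)}+R)=\tilde O(R)$. This bound does not depend on $C_1$, so it is at most $E$ when $C_1$ is large enough. ∎

## Appendix D. Proofs of Lemmas 2 and 1

**Proof of Lemma 2.** Suppose that $Q_t>\Lambda E$, so that $\lambda_t\ge\Lambda\ge4$. Applying (4) to the configuration of Assumption 3 gives

$$g_t\le-\delta+\frac{2B+e_t}{\lambda_t}\le-\frac\delta2+e_t,$$

and hence $g_t+\tau\le e_t$.

Now suppose that $Q_{t+1}>\Lambda E$. Let $t_0\le t$ be the last period with $Q_{t_0}\le\Lambda E$. The queue stays positive from $t_0+1$ to $t+1$. Therefore, by (8),

$$Q_{t+1}\le\Lambda E+3B+\sum_{t_0<i\le t}(e_i+\xi_i^g)\le(\Lambda+2)E\le2\Lambda E.\qquad∎$$

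**Proof of Lemma 1.** Average (4) over $x\sim\pi^*(\cdot\mid c_t)$. Since $\mathbb Eg^*\le0$, we obtain

$$\omega_t(f^\star-f_t)+\Pi_t(x_t)\le\Delta_t-\lambda_tv_t+e_t.$$

By Lemma 2, $\lambda_t=Q_t/E$. The dual update gives $Q_{t+1}^2\le Q_t^2+2Q_t(v_t+\tau)+9B^2$. Telescoping over $I$ yields

$$-\sum_{t\in I}\lambda_tv_t\le\frac{(2\Lambda E)^2}{2E}+2\Lambda\tau T+\frac{9B^2T}{2E}\le(8\Lambda^2+1)E.$$

By (8) and Lemma 4, the sum in Lemma 1 is at most $(8\Lambda^2+\Lambda+2)E\le\Psi$. ∎

## Appendix E. Proof of Lemma 5

Put $\vartheta=10^{-5}$, $\kappa_0=\vartheta^2/200$, $n_0=\lfloor\vartheta/\varepsilon^2\rfloor\ge1$ and $z_0=\vartheta LKn_0$.

Fix one group and the needles of all other groups. Let $P_b$ be the law of the interaction when this group's needle is site $b$, and let $P_0$ be the law when this group has no needle. Let $n_b$ count the plays in $b$, and let $Z_b$ count the plays in the other sites of the group.

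Let $F_b$ be the event that $b$ is played for the $(n_0+1)$-th time, and that the other sites of the group have been played at most $z_0$ times by then. On every trajectory,

$$\sum_b\mathbb I_{F_b}\le1+z_0/n_0.\tag{9}$$

To see this, consider the last site whose event occurs. By that time, each other site whose event occurs has been played more than $n_0$ times, and these plays total at most $z_0$.

The square root of the noise density is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Two translates at distance at most $2\varepsilon$ therefore have Hellinger affinity at least $1-5\varepsilon^2$.

The probability $P_b(F_b)$ is unchanged if the needle affects only the first $n_0$ observations in $b$. Backward induction over periods shows that this modified law has affinity at least $(1-5\varepsilon^2)^{n_0}$ with $P_0$, since only those $n_0$ observations contribute a factor below one. Total variation is at most $\sqrt{1-\text{affinity}^2}$, so

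$$P_b(F_b)\le P_0(F_b)+\sqrt{10\vartheta}.$$

Markov's inequality gives $P_b(n_b>n_0)\le P_b(F_b)+\mathbb E_bZ_b/z_0$. Now average over $b$, over the other needles and over a uniformly chosen group. By (9) and $kz_0\ge\vartheta^2MK/(2\varepsilon^2)$,

$$\Pr(n_b>n_0)\le\frac1K+\vartheta+\sqrt{10\vartheta}+\frac{\mathbb EZ}{kz_0}\le\frac1{100}+\vartheta+\frac1{100}+\frac{2\kappa_0}{\vartheta^2}\le\frac1{32}.$$

The count $n_b$ is at most the number of arrivals of the request belonging to $b$. That number is binomial, with second moment at most $2(T/M)^2$. Also $n_0\le\vartheta T/M$. By Cauchy–Schwarz,

$$\frac{\mathbb EY}{k}\le n_0+\frac{\sqrt2\,T}{M}\sqrt{\frac1{32}}\le\frac T{2M}.$$

Since $M=kL$, the lemma follows. ∎
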